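\documentclass[review]{elsarticle}
\usepackage{a4wide,amssymb,amsmath,amsthm,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\D}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cG}{{\mathcal G}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\begin{frontmatter}

\title{Dissipative mappings of minimal spectral norm and the complexity of the structured stability radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A=R-J$ with $J^*=-J$ and $R\succeq0$, and let $r(A)$ be the distance in the spectral norm from $A$ to the matrices of the same form that have a purely imaginary eigenvalue. Although this stability radius involves only one full perturbation block, we show that deciding $r(A)\le1$ is complete for the existential theory of the reals, and hence NP-hard, over $\R$ and over $\C$. For complex perturbations and rational $A$ of bit size $N$ with $\|A\|\le1$, we compute $r(A)$ to absolute error $\eps$ in time $(N/\eps)^{O(\log(1/\eps))}$. Under the Exponential Time Hypothesis, the order of this exponent is optimal. The proofs rest on a formula for the minimal spectral norm of $\D=[\D_1~\D_2]$ subject to $\D X=Y$, $\D^*Z=W$ and $\D_1+\D_1^*\preceq2R$. We apply the results to a class of pencils from optimal control, perturbing the blocks $J$, $R$, $B$ and keeping $R$ semidefinite. In the spectral norm, the eigenpair backward error has an exact formula and the eigenvalue backward error is NP-hard. In the Frobenius norm, the eigenvalue backward error is given by an eigenvalue optimization in four real parameters.
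\end{abstract}

\end{frontmatter}

\section{Introduction}

\begin{problem}[Dissipativity-preserving perturbation problem]\label{prob}
Let $\F\in\{\R,\C\}$ and let $A=R-J\in\F^{n,n}$ be \emph{dissipative}, i.e., $J^*=-J$ and $R=R^*\succeq0$. Then $A-\D$ is dissipative exactly when the Hermitian part of $\D$ satisfies $\D_H\preceq R$. We ask for three quantities, all in the spectral norm.
\begin{itemize}
\item {\it Minimal mapping}: Given $X\in\F^{n+m,p}$, $Y\in\F^{n,p}$, $Z\in\F^{n,q}$ and $W\in\F^{n+m,q}$, find the least norm of an element of
\begin{equation}\label{eq:S}
\mathcal S:=\{\D=[\D_1~\D_2]:~\D_1\in\F^{n,n},\ \D_2\in\F^{n,m},\ (\D_1)_H\preceq R,\ \D X=Y,\ \D^*Z=W\}.
\end{equation}
\item {\it Eigenvalue backward error}: Given $\lambda\in\C$, find
\[
\eta_\F(A,\lambda):=\inf\{\|\D\|:~\D\in\F^{n,n},\ \D_H\preceq R,\ \lambda\in\Lambda(A-\D)\}.
\]
\item {\it Stability radius}: Find $r_\F(A):=\inf_{\omega\in\R}\eta_\F(A,i\omega)$.
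\end{itemize}
\end{problem}

The number $r_\F(A)$ is the size of the smallest perturbation that destroys the asymptotic stability of the dissipative Hamiltonian system $\dot x=(J-R)x$ while keeping its structure. The same questions underlie the backward error analysis of the pencil
\begin{equation}\label{eq:L}
L(z)=\begin{bmatrix}0&J-R+zE&B\\(J-R)^*-zE&0&0\\B^*&0&S\end{bmatrix},\qquad E^*=E\in\C^{n,n},\quad B\in\C^{n,m},\quad S\succ0,
\end{equation}
which comes from optimal control and was studied by Mehl, Mehrmann and Sharma~\cite{MehMS18}. Our starting point is the work of Baghel and Sharma~\cite{BagS22}. They introduced doubly structured mappings, among them the case $R=0$ of~\eqref{eq:S} (up to sign). They minimized the Frobenius norm under additional conditions on the data, and used this to estimate eigenpair backward errors of $L(z)$.

The usual route to a stability radius is to solve a mapping problem~\cite{MacMT08,BagGS21} and then to minimize over the eigenvector. For a single full perturbation block this has been very successful. Computable formulas are known for unstructured complex and real perturbations~\cite{Bye88,QiuBRDYD95}, for complex perturbations with a symmetry~\cite{Kar11}, and for perturbations of $J$ or $R$ alone~\cite{MehMS16}. For joint perturbations, there are formulas in the Frobenius norm~\cite{MehMW21} and in the norm $(\|\D_J\|^2+\|\D_R\|^2)^{1/2}$~\cite{BenMPS25,BenMPS26}. In the latter norm, Benner, Mehrmann, Prajapati and Sharma~\cite[Theorem 3.5]{BenMPS25} found the complex radius to be
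\begin{equation}\label{eq:ell}
\ell(A):=\min_{\omega\in\R}\sigma_{\min}\begin{bmatrix}R\\ i\omega I-J\end{bmatrix}.
\end{equation}
These formulas do not cover the spectral norm of the whole perturbation, which is the norm of the classical stability radius. The standard NP-hardness results~\cite{PolR93,TokO98} do not apply either, since they use an unbounded number of independent perturbation blocks.

We show that in the spectral norm the first step of the route can always be completed, whereas the second is intractable. Deciding whether $r_\F(A)\le1$ is as hard as deciding the solvability of an arbitrary system of real polynomial equations. We also determine the cost of approximation. For rational $A$ of bit size $N$ with $\|A\|\le1$, the radius $r_\C(A)$ can be computed to absolute error $\eps$ in time
\[
(N/\eps)^{O(\log(1/\eps))},
\]
and under the Exponential Time Hypothesis the order of the exponent cannot be lowered (Theorem~\ref{thm:main}). The lower bound holds for both fields. The algorithm is proved only for $\F=\C$, and it is not intended as a practical method.

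Section~\ref{sec:prelim} collects the tools that we need. In Section~\ref{sec:map}, we solve the mapping problem and find that the admissible eigenvectors are described by a continuum of quadratic inequalities. In Section~\ref{sec:embed}, we show that this continuum can reproduce any finite system of homogeneous quadratic inequalities. Section~\ref{sec:complexity} contains the complexity results, and Section~\ref{sec:pencil} treats the backward errors of $L(z)$.

\paragraph{Notation} We write $\|\cdot\|$, ${\|\cdot\|}_F$ and ${\|\cdot\|}_*$ for the spectral, Frobenius and trace norms, and $\Lambda(A)$ for the spectrum. We put $A_H=(A+A^*)/2$, $A_S=(A-A^*)/2$ and $\cP_X=I-XX^\dagger$, where $X^\dagger$ is the Moore--Penrose inverse. A complex matrix is \emph{rational} if its real and imaginary parts are. Running times count bit operations of deterministic algorithms, and the constants in $O(\cdot)$ are absolute. An infimum over the empty set is $\infty$. The infima in Problem~\ref{prob} are attained whenever they are finite.

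\section{Preliminaries}\label{sec:prelim}

We begin with two elementary lemmas. The first is a matrix form of a device from the proofs of the operator space Grothendieck inequality~\cite{PisS02,HaaM08}. Pisier used it to split a bilinear form that is dominated by a sum of two products of Hilbertian seminorms, see~\cite{Xu06}.

\begin{lemma}\label{lem:rankone}
Let $F_1G_1^*=F_2G_2^*$, where $F_i,G_i$ are matrices over $\F$ with $k_i$ columns. Then there are unitary $O_i\in\F^{k_i,k_i}$ such that the two lists $\big((F_iO_ie_j)(G_iO_ie_j)^*\big)_{j=1}^{k_i}$, $i=1,2$, coincide after their zero members are deleted.
\end{lemma}
\begin{proof}
Use induction on $k_1+k_2$. If $F_i$ or $G_i$ has a nontrivial kernel, multiply both by a unitary matrix so that one of them has a zero first column, and delete the first column of both. Otherwise $k_1=k_2$ is the rank of the product, and $F_2=F_1C$, $G_1=G_2C^*$ for an invertible $C$. A singular value decomposition $C=O_1\Sigma O_2^*$ gives $F_2O_2=F_1O_1\Sigma$ and $G_1O_1=G_2O_2\Sigma$, which proves the claim.
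\end{proof}

\begin{lemma}\label{lem:basic}
Let $A\in\F^{n,n}$ be dissipative and let $R=A_H$.
\begin{enumerate}
\item If $\D_H\preceq R$ and $(A-\D)x=i\omega x$ with $\omega\in\R$ and $\|x\|=1$, then
\[
\|Rx\|^2+\|(A_S-i\omega I)x\|^2\le\|\D\|^2.
\]
\item For $a\ge0$, we have $\eta_\F(A,a)-a\le\eta_\F(A,0)\le\eta_\F(A,a)+2a+2\sqrt{a(2\|A\|+a)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The dissipative matrix $T=A-\D-i\omega I$ satisfies $x^*T_Hx=0$. Hence $T_Hx=0$ and $T^*x=0$. Thus $\D x$ and $\D^*x$ are the vectors $Rx\pm(A_S-i\omega I)x$, and the parallelogram law applies.

(2) Replacing $\D$ by $\D-aI$ gives the first inequality. For the second, let $\D$ attain $\eta_\F(A,a)\le\|A-aI\|$, put $T=A-\D$, and choose a unit vector $x\in\F^n$ with $Tx=ax$. Then $\|T_Hx\|^2\le\|T\|\,x^*T_Hx\le a(2\|A\|+a)$. The matrix $\cP_xT\cP_x$ is dissipative and singular, and its distance from $T$ is at most $\|Tx\|+\|T^*x\|\le2a+2\|T_Hx\|$.
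\end{proof}

\subsection{Results on systems of equations}

The class $\exists\R$ consists of the decision problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP.

\begin{theorem}{\rm\cite{AbrAM22}}\label{thm:etr}
It is $\exists\R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution with all $x_i\in[1/2,2]$.
\end{theorem}

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $q$ variables cannot be decided in time $O(2^{cq})$. By an \emph{exact satisfiability system of size $q$} we mean $q$ equations in $q$ unknowns from $\{0,1\}$, each stating that a sum of at most three unknowns equals $1$. The standard linear-size reduction from 3-SAT and the sparsification lemma give the following.

\begin{theorem}{\rm\cite{Sch78,ImpPZ01}}\label{thm:eth}
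Solvability of exact satisfiability systems is NP-complete. Under ETH, there is $c_0>0$ such that it cannot be decided in time $O(2^{c_0q})$.
\end{theorem}

The last result is a special case of a theorem of Grigoriev and Pasechnik, with inequalities converted to equations by squared slack variables.

\begin{theorem}{\rm\cite[Theorem 1.2 and Corollary 1.6]{GriP05}}\label{thm:GP}
The real solvability of $k$ equations and nonstrict inequalities of degree at most two, with rational coefficients of total bit size $N$, can be decided in time $N^{O(k)}$.
\end{theorem}

\section{Solution to the dissipative mapping problem in the spectral norm}\label{sec:map}

For a vector or matrix $v$ with $n$ rows, let $\hat v$ be obtained by appending $m$ zero rows, so that $\D\hat v=\D_1v$. The following result holds for arbitrary data $X,Y,Z,W$.

\begin{theorem}\label{thm:map}
Let $R=R^*$ and let $\mathcal S$ be defined by~\eqref{eq:S}. For $v\in\F^n$, $a\in\F^p$ and $b\in\F^q$, put
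\[
\varphi(v,a,b):=\real\,(v^*Ya+b^*W^*\hat v-b^*W^*Xa)-v^*Rv,
\]
and define
\begin{equation}\label{eq:gamma}
\gamma_*:=\max\left\{\|YX^\dagger\|,\ \|WZ^\dagger\|,\ \sup_{\varphi(v,a,b)>0}\frac{\varphi(v,a,b)}{\|v-Zb\|\,\|\hat v-Xa\|}\right\},
\end{equation}
where a zero denominator gives $\infty$ and an empty supremum is $0$. Then $\mathcal S\ne\emptyset$ if and only if
\begin{equation}\label{eq:cons}
YX^\dagger X=Y,\quad WZ^\dagger Z=W,\quad X^*W=Y^*Z,\quad\text{and}\quad\gamma_*<\infty.
\end{equation}
In that case, $\min_{\D\in\mathcal S}\|\D\|=\gamma_*$.
\end{theorem}
\begin{proof}
Let $\mathcal A:=\{\D:\D X=Y,\ \D^*Z=W\}$. For every $\D\in\mathcal A$, expansion gives
\begin{equation}\label{eq:phi}
\varphi(v,a,b)=v^*\big((\D_1)_H-R\big)v-\real\,(v-Zb)^*\D(\hat v-Xa).
\end{equation}
If $\D\in\mathcal S$, then the three equations in~\eqref{eq:cons} are immediate. Moreover, $\gamma_*\le\|\D\|$ follows from $YX^\dagger=\D XX^\dagger$, $WZ^\dagger=\D^*ZZ^\dagger$ and~\eqref{eq:phi}.

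Conversely, assume~\eqref{eq:cons}. Then $H=[H_1~H_2]:=YX^\dagger+(WZ^\dagger)^*\cP_X$ lies in $\mathcal A$, and so does $H+\cP_ZK\cP_X$ for every $K$. Suppose that $\mathcal S$ has no element of norm at most $\gamma_*$. Then the coercive function $\max\{\|\D\|-\gamma_*,\lambda_{\max}((\D_1)_H-R)\}$ has a positive minimum on $\mathcal A$. This function is the maximum of
\begin{equation}\label{eq:dual}
\real\trace(T^*\D)-\gamma_*\vartheta+\trace\big(P((\D_1)_H-R)\big)
\end{equation}
over the compact convex set of triples $(T,P,\vartheta)$ with ${\|T\|}_*\le\vartheta$, $P\succeq0$ and $\vartheta+\trace P=1$. By the minimax theorem, one such triple makes~\eqref{eq:dual} positive on all of $\mathcal A$. Being affine, \eqref{eq:dual} is then constant on $\mathcal A$.

Write $P=VV^*$ and $T=-FG^*$ with ${\|F\|}_F^2={\|G\|}_F^2={\|T\|}_*$. Constancy along the directions $\cP_ZK\cP_X$ means that
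\[
(\cP_ZF)(\cP_XG)^*=(\cP_ZV)(\cP_X\hat V)^*.
\]
By Lemma~\ref{lem:rankone}, after unitary changes of the columns and the insertion of zero columns, the columns of $F,G,V$ satisfy
\begin{equation}\label{eq:cols}
(\cP_Zf_j)(\cP_Xg_j)^*=(\cP_Zv_j)(\cP_X\hat v_j)^*\quad\text{for all }j.
\end{equation}
We have $\sum_j\|f_j\|\|g_j\|\le\vartheta$, and~\eqref{eq:dual} is positive at $H$. Hence some triple of columns $(f,g,v)$ satisfies
\begin{equation}\label{eq:viol}
v^*\big((H_1)_H-R\big)v-\real f^*Hg>\gamma_*\|f\|\|g\|.
\end{equation}

If the matrix in~\eqref{eq:cols} is nonzero for this triple, rescale $f$ and $g$, without changing $fg^*$, so that $\cP_Zf=\cP_Zv$ and $\cP_Xg=\cP_X\hat v$. Then $f=v-Zb$ and $g=\hat v-Xa$ for some $a,b$, and~\eqref{eq:phi} and~\eqref{eq:viol} contradict~\eqref{eq:gamma}.

If that matrix is zero, then $f\in\ran Z$ or $g\in\ran X$, so that $|f^*Hg|\le\gamma_*\|f\|\|g\|$. Also $v\in\ran Z$ or $\hat v\in\ran X$, so that $v^*((H_1)_H-R)v\le0$ by~\eqref{eq:phi} and the finiteness of $\gamma_*$. This again contradicts~\eqref{eq:viol}.
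\end{proof}

For one vector, the result takes a simple form, on which the next two sections are based.

\begin{theorem}\label{thm:vec}
Let $x,y\in\F^n$, $x\neq0$, $R\succeq0$ and $\gamma>0$. There exists $\D\in\F^{n,n}$ with $\D x=y$, $\D_H\preceq R$ and $\|\D\|\le\gamma$ if and only if
\begin{equation}\label{eq:crit}
\big\|\big((\gamma^2+t^2)I+2tR\big)^{-1/2}(y+tx)\big\|\le\|x\|\quad\text{for all }t>0.
\end{equation}
\end{theorem}
\begin{proof}
Put $G=(\gamma^2+t^2)I+2tR$. If $\D_H\preceq R$ and $\|\D\|\le\gamma$, then
\begin{equation}\label{eq:nec}
(\D+tI)(\D+tI)^*\preceq G,
\end{equation}
which gives~\eqref{eq:crit}. Conversely, \eqref{eq:crit} yields $\|y\|\le\gamma\|x\|$ as $t\to0$. For $v\in\F^n$ and $a\in\F$, it also yields $2t\real\,v^*(y+tx)a\le v^*Gv+t^2\|xa\|^2$, that is,
\[
\real\,v^*ya-v^*Rv\le\frac{\gamma^2}{2t}\|v\|^2+\frac t2\|v-xa\|^2.
\]
The infimum of the right-hand side over $t>0$ is $\gamma\|v\|\|v-xa\|$. Now apply Theorem~\ref{thm:map} with $m=0$ and $Z=W=0$.
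\end{proof}

\begin{remark}{\rm
Without the constraint on $\D_1$, only the first two terms of~\eqref{eq:gamma} remain. That is the theorem of Parrott~\cite{Par78} and of Davis, Kahan and Weinberger~\cite{DavKW82}. Extension problems with two constraints were studied by Malamud~\cite{Mal06}, and~\eqref{eq:crit} is akin to Ameur's criterion for mappings between Hilbert couples~\cite{Ame03}. Taking $R=0$ and changing the signs of $\D$, $Y$ and $W$ gives the minimal spectral norm in both types of dissipative mapping problem of~\cite{BagS22}.
}\end{remark}

\section{Dissipative mappings and systems of quadratic inequalities}\label{sec:embed}

Let $Q_1,\dots,Q_k\in\F^{d,d}$ be rational Hermitian matrices with $\|Q_l\|\le1$, and consider the system
\begin{equation}\label{eq:sys}
\xi^*Q_l\xi\ge0\quad(l=1,\dots,k),\qquad\xi\in\F^d\setminus\{0\}.
\end{equation}
We construct a dissipative matrix $A$ for which~\eqref{eq:crit}, with $y=Ax$ and $\gamma=1$, is equivalent to~\eqref{eq:sys}.

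\subsection{Construction of the matrix}

Let $p=2k+2$. For $l=1,\dots,k$ and $j=1,\dots,p$, put
\[
u_l=1+\frac lk,\qquad\tau_j=\frac j{2p},\qquad\rho_j=\frac{2\tau_j}{1+\tau_j^2},\qquad\sigma_j=\frac{1-\tau_j^2}{1+\tau_j^2}.
\]
Then $\rho_j^2+\sigma_j^2=1$, $\rho_j>0$, $\sigma_j\ge3/5$ and $|\rho_i-\rho_j|\ge|i-j|/(3p)$. Define
\[
\Pi(u)=\prod_{l=1}^k(u-u_l)^2\,I_d+\sum_{l=1}^k\prod_{i\ne l}(u-u_i)^2\,Q_l,\qquad\pi(u)=\prod_{j=1}^p(u+\rho_j).
\]
Evaluation at the points $u_l$ shows that
\begin{equation}\label{eq:Pi}
\xi^*\Pi(u)\xi\ge0\ \text{ for all }u\ge1\quad\Longleftrightarrow\quad\xi^*Q_l\xi\ge0\ \text{ for all }l.
\end{equation}
In the partial fraction expansion $\Pi(u)/\pi(u)=\sum_jC_j/(u+\rho_j)$, the matrices $C_j=\Pi(-\rho_j)/\pi'(-\rho_j)$ are Hermitian. Comparing the coefficients of $u^{-1}$ and $u^{-3}$ at infinity, we obtain
\begin{equation}\label{eq:mom}
\sum_jC_j=0,\qquad\sum_j\rho_j^2C_j=-\Big(2\sum_lu_l+\sum_j\rho_j\Big)I_d\preceq-2I_d.
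\end{equation}
We have $\|C_j\|\le2^{O(k)}$, because $\|\Pi(-\rho_j)\|\le(k+1)9^k$ and $|\pi'(-\rho_j)|\ge(j-1)!\,(p-j)!/(3p)^{p-1}\ge2^{-O(k)}$.

Let $V\in\F^{pd,d}$ be the block column with blocks $I_d+C_j$. It has full column rank, since its blocks sum to $pI_d$. Fix an integer $\theta=2^{O(k)}$, depending only on $k$, with $\theta\ge\max\{1,\|V\|\}$. With $e=[1~\cdots~1]^T\in\R^p$, put
\[
D=\diag(\rho_j)\otimes I_d,\quad\Sigma=\diag(\sigma_j)\otimes I_d,\quad U=\Big(\frac2p\,ee^T-I_p\Big)\otimes I_d,\quad\widetilde D=UDU.
\]
The matrix $U$ is symmetric and orthogonal, and by~\eqref{eq:mom} the blocks of $UV$ are $I_d-C_j$. Thus, for every real function $f$ on $\{\rho_1,\dots,\rho_p\}$,
\begin{equation}\label{eq:diff}
V^*\big(f(D)-f(\widetilde D)\big)V=4\sum_jf(\rho_j)C_j.
\end{equation}
Finally, let
\[
A_1=\begin{bmatrix}I_d&0&0\\0&D&\Sigma\\0&-\Sigma&\widetilde D\end{bmatrix},\qquad
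\Omega_1=\begin{bmatrix}4\theta^2I_d\\\Sigma^{-1}V\\0\end{bmatrix},\qquad
\Omega_2=\begin{bmatrix}0\\0\\V\end{bmatrix},\qquad P=\cP_{[\Omega_1~\Omega_2]},
\]
and, with $\kappa=11\theta$, define
\begin{equation}\label{eq:A}
A=\begin{bmatrix}A_1&\kappa P\\-\kappa P&6\kappa\theta I\end{bmatrix},\qquad\Omega=\begin{bmatrix}\Omega_1\\0\end{bmatrix}.
\end{equation}
The matrix $A$ has order $n=(8k+10)d$ and entries in $\F$. It is rational and computable in polynomial time, $\|A\|\le2^{O(k)}$, and $R=A_H=\diag(I_d,D,\widetilde D,6\kappa\theta I)\succ0$.

\subsection{Its nearest singular dissipative matrices}

The second block row and column of~\eqref{eq:A} confine the relevant eigenvectors to $\ran\Omega$ and the relevant frequency to zero. The next lemma, which is proved in~\ref{app}, makes this precise.

\begin{lemma}\label{lem:coercive}
Let $A$ be as in~\eqref{eq:A}, let $x\in\C^n$ be a unit vector and let $\omega\in\R$. If $\Phi:=\|Rx\|^2+\|(A_S-i\omega I)x\|^2-1$ is at most $1$, then
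\[
\Phi\ge\omega^2/4+\|\cP_\Omega x\|^2/\theta^2.
\]
\end{lemma}

On $\ran\Omega$, the criterion~\eqref{eq:crit} can be evaluated exactly.

\begin{lemma}\label{lem:identity}
Let $t>0$, $u=(t+t^{-1})/2$, $G_t=(1+t^2)I+2tR$ and $w=\Omega\xi$. Then
\begin{equation}\label{eq:identity}
\|w\|^2-\big\|G_t^{-1/2}(A+tI)w\big\|^2=\frac{2\,\xi^*\Pi(u)\xi}{t\,\pi(u)}.
\end{equation}
\end{lemma}
\begin{proof}
Put $y=V\xi$. Since $P\Omega_1=0$, the four blocks of $(A+tI)w$ are $4\theta^2(1+t)\xi$, $(D+tI)\Sigma^{-1}y$, $-y$ and $0$. The matrix $G_t=2t(uI+R)$ is block diagonal. Its first block is $(1+t)^2I_d$, so the first block contributes zero to the left-hand side. Its second block is $(D+tI)^2+\Sigma^2$, so the second block contributes $y^*(uI+D)^{-1}y/(2t)$. The third contributes $-y^*(uI+\widetilde D)^{-1}y/(2t)$. Now use~\eqref{eq:diff} with $f(\rho)=1/(u+\rho)$.
\end{proof}

\begin{theorem}\label{thm:embed}
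The matrices in~\eqref{eq:A} have the following properties.
\begin{enumerate}
\item $\eta_\F(A,0)\ge r_\F(A)\ge1$.
\item A nonzero $x\in\F^n$ lies in the kernel of a dissipative matrix $A-\D\in\F^{n,n}$ with $\|\D\|\le1$ if and only if $x=\Omega\xi$ for a solution $\xi$ of~\eqref{eq:sys}.
\item If $\delta>0$ and $\min_l\xi^*Q_l\xi\le-\delta$ for all unit vectors $\xi\in\F^d$, then $r_\F(A)\ge1+2^{-O(k)}\delta^2$.
\end{enumerate}
In particular, each of the conditions $r_\F(A)\le1$ and $\eta_\F(A,0)\le1$ is equivalent to the solvability of~\eqref{eq:sys}.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:basic} and~\ref{lem:coercive} give (1). They also show that every kernel vector in (2) has the form $x=\Omega\xi$. For such a vector, Theorem~\ref{thm:vec} with $y=Ax$, Lemma~\ref{lem:identity} and~\eqref{eq:Pi} give (2).

For (3), note that $\delta\le1$ and write $r_\F(A)^2=1+s^2$ with $s\ge0$. It suffices to show that $s\ge2^{-O(k)}\delta$, so we may assume $\theta s\le1/5$. Let $\D$ attain $r_\F(A)$, and let $(A-\D)x=i\omega x$ with $x\in\C^n$ and $\|x\|=1$. By Lemmas~\ref{lem:basic} and~\ref{lem:coercive},
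\[
\|(A-\D)x\|\le2s\qquad\text{and}\qquad\|\cP_\Omega x\|\le\theta s.
\]
If $\F=\R$, replace $x$ by its real or its imaginary part, whichever has the larger norm. Both inequalities persist. In either case, we now have $x\in\F^n$ and $1/\sqrt2\le\|x\|\le1$.

The projection $w=x-\cP_\Omega x=\Omega\xi$ satisfies $1/2\le\|w\|\le1$. Hence $\|\xi\|\ge2^{-O(k)}$. Moreover, $\|(A-\D)w\|\le2s+(\|A\|+2)\theta s$. By~\eqref{eq:nec}, we have $(\D+tI)(\D+tI)^*\preceq(1+s^2)G_t$. Since $G_t\succeq I$, it follows that
\[
\big\|G_t^{-1/2}(A+tI)w\big\|\le\sqrt{1+s^2}\,\|w\|+\|(A-\D)w\|\le\|w\|+2^{O(k)}s.
\]
Thus the left-hand side of~\eqref{eq:identity} is at least $-2^{O(k)}s$ for every $t>0$.

Choose $l$ with $\xi^*Q_l\xi\le-\delta\|\xi\|^2$, and choose $t\in(0,1)$ with $u=u_l$. We have $\pi(u_l)\le3^p$ and $\prod_{i\ne l}|u_l-u_i|=(l-1)!\,(k-l)!/k^{k-1}\ge2^{-O(k)}$. Therefore the right-hand side of~\eqref{eq:identity} is at most $-2^{-O(k)}\delta$. This proves (3).

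If~\eqref{eq:sys} has no solution, then by compactness the hypothesis of (3) holds for some $\delta>0$. Together with (2), this gives the last assertion.
\end{proof}

\section{Complexity of the structured stability radius}\label{sec:complexity}

We now come to the main result. In its statement, $N$ is the bit size of $A$, and $\eps\in\{2^{-1},2^{-2},\dots\}$.

\begin{theorem}\label{thm:main}
Let $\F\in\{\R,\C\}$, and let the input be a rational dissipative matrix $A\in\F^{n,n}$.
\begin{enumerate}
\item Deciding whether $r_\F(A)\le1$ is $\exists\R$-complete, and hence NP-hard.
\item Under ETH, there is $c>0$ such that no algorithm computes $r_\F(A)$ to absolute error $\eps$, for all $\eps$ and all $A$ with $\|A\|\le1$, in time $(N/\eps)^{c\log(1/\eps)+O(1)}$. In particular, under ETH no such algorithm is polynomial in $N$ and $1/\eps$.
\item If $\|A\|\le1$, then $r_\C(A)$ can be computed to absolute error $\eps$ in time $(N/\eps)^{O(\log(1/\eps))}$.
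\end{enumerate}
All three statements also hold for $\eta_\F(A,0)$, the distance to the singular dissipative matrices (with $\F=\C$ in the third). The first two remain true for inputs with $A_H\succ0$.
\end{theorem}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The conditions $I-\D^*\D=F^*F$, $R-\D_H=G^*G$, $(A-\D)x=i\omega x$ and $x^*x=1$ are polynomial equations in real unknowns. Hence the problem belongs to $\exists\R$, and the same holds with $\omega=0$.

For hardness, take a system as in Theorem~\ref{thm:etr}. Replace the terms $1$, $x_i$ and $x_ix_j$ by $|\xi_0|^2$, $\real\bar\xi_0\xi_i$ and $\real\bar\xi_i\xi_j$. For every $i$, add the conditions
\[
\imag\bar\xi_0\xi_i=0\qquad\text{and}\qquad|4\xi_i-5\xi_0|^2\le9|\xi_0|^2.
\]
A nonzero solution has $\xi_0\ne0$, and then the numbers $x_i=\xi_i/\xi_0$ lie in $[1/2,2]$ and solve the given system. The converse is clear. Writing each equation as two inequalities and scaling, we obtain an equivalent system of the form~\eqref{eq:sys}. Theorem~\ref{thm:embed} completes the proof.
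\end{proof}

The gap in Theorem~\ref{thm:embed}(3) depends on $k$ and $\delta$, but not on the dimension $d$. For the second part, we therefore need hard systems with few inequalities.

\begin{lemma}\label{lem:gadget}
Let $2\le\nu\le4^g$ and consider the equations
\begin{equation}\label{eq:int}
\sum_{i=1}^gh_{ji}(v_i)=h_j\quad(j=1,\dots,g),\qquad v_1,\dots,v_g\in\{0,\dots,\nu-1\},
\end{equation}
where all $h_{ji}(v)$ and $h_j$ are given integers in $[0,4^g]$. In time polynomial in $g$ and $\nu$, one can compute a rational $A\in\F^{n,n}$ with $A_H\succ0$ and $\|A\|\le2^{O(g)}$ that has the following property. Both $r_\F(A)$ and $\eta_\F(A,0)$ equal $1$ if~\eqref{eq:int} is solvable, and both are at least $1+2^{-O(g)}$ otherwise.
\end{lemma}
\begin{proof}
For $\xi=(\xi_0,(y_i),(z_{iv}))\in\F^{1+g+g\nu}$, impose, for all $i$ and $j$,
\begin{gather}
\sum_v|z_{iv}|^2=|\xi_0|^2,\qquad\sum_vv|z_{iv}|^2=\bar\xi_0y_i,\qquad\sum_vv^2|z_{iv}|^2=|y_i|^2,\label{eq:g1}\\
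\sum_{i,v}h_{ji}(v)|z_{iv}|^2=h_j|\xi_0|^2.\label{eq:g2}
\end{gather}
Take real and imaginary parts with both signs and scale by $2^{-O(g)}$. This gives a system~\eqref{eq:sys} with $k\le10g$. A solution of~\eqref{eq:int} yields the solution $\xi_0=1$, $y_i=v_i$, $z_{iv_i}=1$, with all other entries zero.

Conversely, suppose that a unit vector $\xi$ satisfies $\xi^*Q_l\xi\ge-\delta$ for all $l$. Here $\delta=2^{-Cg}$ for a large absolute constant $C$, on which the implied constants below do not depend. Then~\eqref{eq:g1} and~\eqref{eq:g2} hold with errors at most $2^{O(g)}\delta$. The first and third equations in~\eqref{eq:g1} give $1\le2^{O(g)}(|\xi_0|^2+\delta)$, so that $|\xi_0|\ge2^{-O(g)}$. We may therefore rescale to $\xi_0=1$, keeping errors of the same form.

By~\eqref{eq:g1}, for each $i$ the probability distribution proportional to $(|z_{iv}|^2)_v$ has variance at most $2^{O(g)}\delta$. By Chebyshev's inequality, all but $2^{O(g)}\delta$ of its mass lies at an integer $v_i$ nearest to its mean. Then~\eqref{eq:g2} shows that these integers satisfy~\eqref{eq:int} with errors at most $2^{O(g)}\delta<1$, and hence exactly. Thus, if~\eqref{eq:int} is unsolvable, Theorem~\ref{thm:embed}(3) applies with this $\delta$.
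\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
We group variables and equations, as in the reductions of~\cite{PatW10}. Pad an exact satisfiability system so that its size is $q=g^2$. Regard its unknowns as the binary digits of $g$ integers $v_i<\nu=2^g$. Add its equations in groups of $g$ with the weights $1,4,\dots,4^{g-1}$. Every original left-hand side lies in $\{0,1,2,3\}$, so this produces an equivalent system~\eqref{eq:int}.

Apply Lemma~\ref{lem:gadget} and divide the matrix by $2^{O(g)}$ to make its norm at most $1$. This takes time $2^{O(g)}$, and $N=2^{O(g)}$. For a suitable absolute constant $C'$, accuracy $\eps=2^{-C'g}$ separates the solvable from the unsolvable case. An algorithm with the stated running time would thus decide solvability in time $2^{O(cg^2)+O(g)}$. For small $c$, this contradicts Theorem~\ref{thm:eth}.
\end{proof}

\subsection{A matching algorithm}

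To apply Theorem~\ref{thm:GP}, we must replace the continuum~\eqref{eq:crit} by $O(\log(1/\eps))$ conditions. The tool is a discrete variant of the classical one-sided approximation of functions that are convex of higher order, cf.~\cite{KarS66}.

Let $\cG=\{-1,-1+h,\dots,1\}$ be a uniform grid. From a set $T\subseteq\cG\setminus\{-1\}$, select the points $\tau_1=\min T$ and $\tau_{j+1}=\min\{\tau\in T:\tau>\tau_j+h\}$ for as long as possible. Let $\nu(T)$ be their number, and put
\[
q_T(z)=(z+1)\prod_{j=1}^{\nu(T)}(z-\tau_j)(z-\tau_j-h).
\]
Then $q_T\ge0$ on $\cG$, $q_T=0$ on $T\cup\{-1\}$, and $|T|\le2\nu(T)$. A \emph{$k$-chain} is a sequence $\emptyset=T_0\subset\dots\subset T_s\subseteq\cG\setminus\{-1\}$ with $|T_i|=i$, in which $s$ is the first index with $\nu(T_s)\ge k$. Necessarily $s\le2k-1$.

\begin{lemma}\label{lem:cert}
Let $k\ge1$ and $|\cG|\ge2k$, and let $F$ be a smooth real function with $F^{(2k+1)}\ge0$ on $[-1,1]$. Then $F\ge0$ on $\cG$ if and only if there are a $k$-chain and numbers $c_0,\dots,c_{s-1}\ge0$ such that $H=\sum_{i<s}c_iq_{T_i}$ satisfies
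\begin{equation}\label{eq:cert}
F=H\text{ on }T_s,\qquad F\ge H\text{ at $-1$ and at all grid neighbours of points of }T_s.
\end{equation}
\end{lemma}
\begin{proof}
Let $F\ge0$ on $\cG$ and start with $H=0$. Suppose that $H\le F$ on $\cG$, with equality on $T_i$, and that $\nu(T_i)<k$. Then $q_{T_i}$ has degree at most $2k-1$, so it is positive at some grid points. Let $c_i$ be the minimum of $(F-H)/q_{T_i}$ over those points. Add $c_iq_{T_i}$ to $H$, and add a minimizer to $T_i$. This process ends with a $k$-chain for which~\eqref{eq:cert} holds.

Conversely, assume~\eqref{eq:cert}. Since $H\ge0$ on $\cG$, it suffices to prove $F(z)\ge H(z)$ at every grid point $z$ not covered by~\eqref{eq:cert}. Let $\tau_1,\dots,\tau_k$ be the first $k$ points selected from $T_s$, and let $\tau_j'$ be the neighbour of $\tau_j$ on the side of $z$. For some $i\in\{0,\dots,k\}$, we have
\[
-1<\tau_1<\tau_1'<\dots<\tau_i<\tau_i'<z<\tau_{i+1}'<\tau_{i+1}<\dots<\tau_k'<\tau_k.
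\]
The divided difference of $F-H$ on these $2k+2$ points is nonnegative, because $\deg H<2k+1$. Its weights alternate in sign. They are positive at $z$ and at the points $\tau_j$, where $F-H=0$. They are negative at $-1$ and at the points $\tau_j'$, where $F-H\ge0$. Hence $F(z)\ge H(z)$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $A\in\C^{n,n}$ be rational and dissipative, of bit size $N$, and let $\Theta\ge\max\{2,\|A\|\}$ be an integer. There is a test with running time $(N\Theta)^{O(\log\Theta)}$ that accepts if $\eta_\C(A,0)\le1$ and rejects if $\eta_\C(A,0)>1+1/\Theta$.
\end{lemma}
\begin{proof}
\emph{Change of parameter.} For $z\in[-1,1]$, put $\Gamma=((1+z^2)I+(1-z^2)R)^{-1}$ and
\[
\Psi(z)=(1-z)(\Gamma-A^*\Gamma A)+(1+z)(2R\Gamma-\Gamma A-A^*\Gamma).
\]
Since $\|\Gamma\|\le1$ and $\|\Gamma'\|\le2\Theta$, we have $\|\Psi'(z)\|=O(\Theta^3)$. Let $x$ be a unit vector and let $y=Ax$. In an orthonormal eigenbasis of $R$, with eigenvalues $\rho_j\ge0$, we have $x^*\Psi(z)x=\sum_j\psi_j(z)$, where
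\[
\psi_j(z)=\frac{l_j(z)}{1-\mu_jz^2},\qquad\mu_j=\frac{\rho_j-1}{\rho_j+1}\in[-1,1),
\]
and $(1+\rho_j)l_j(z)=(1-z)(|x_j|^2-|y_j|^2)+2(1+z)(\rho_j|x_j|^2-\real\bar x_jy_j)$. For real $z\neq1$ and $t=(1+z)/(1-z)$, direct calculation gives
\begin{equation}\label{eq:lj}
\begin{split}
2(1+\rho_j)(1-\mu_jz^2)&=(1-z)^2(1+2t\rho_j+t^2),\\
(1+\rho_j)\,l_j(z)&=(1-z)\big((1+2t\rho_j+t^2)|x_j|^2-|y_j+tx_j|^2\big).
\end{split}
\end{equation}
Consequently, with $G_t=(1+t^2)I+2tR$,
\begin{equation}\label{eq:Psi}
x^*\Psi(z)x=(1+t)\big(1-\|G_t^{-1/2}(y+tx)\|^2\big),\qquad-1<z<1.
\end{equation}

\emph{Higher-order convexity.} If $\mu_j>0$, put $z_j=\mu_j^{-1/2}>1$. Then~\eqref{eq:lj} shows that $l_j(z_j)\ge0\ge l_j(-z_j)$. Hence
\[
2\psi_j(z)=\frac{l_j(z_j)}{1-z/z_j}+\frac{l_j(-z_j)}{1+z/z_j}
\]
has nonnegative derivatives of every odd order on $[-1,1]$.

If $\mu_j\le0$, then $|1-\mu_jz^2|\ge1/16$ for all complex $z$ with $|\imag z|\le3/4$. Also $|l_j(z)|=O(|x_j|^2+|y_j|^2)$ for $|z|\le2$. Cauchy's estimate therefore gives
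\[
\sum_{\mu_j\le0}\frac{|\psi_j^{(2k+1)}(z)|}{(2k+1)!}=O\big(\Theta^2(16/9)^k\big),\qquad z\in[-1,1].
\]
The Chebyshev polynomial $\mathsf T_{2k+1}$ has leading coefficient $4^k$. Put $\delta=\Theta^{-4}/100$. For a suitable $k=O(\log\Theta)$, the function
\[
F_x(z):=x^*\Psi(z)x+\delta\big(1+\mathsf T_{2k+1}(z)\big)
\]
thus satisfies $F_x^{(2k+1)}\ge0$ on $[-1,1]$ for every unit vector $x$.

\emph{The test.} Choose a grid $\cG$ with $2k\le|\cG|=\Theta^{O(1)}$ and $h\max\|\Psi'\|\le\delta$. Accept if and only if there is a unit vector $x$ with $F_x\ge0$ on $\cG$. By Lemma~\ref{lem:cert}, this can be decided by running through all $k$-chains, of which there are at most $|\cG|^{2k}$. For each chain, \eqref{eq:cert}, $c_i\ge0$ and $x^*x=1$ are $O(k)$ conditions of degree at most two in $\real x$, $\imag x$ and the $c_i$. Their coefficients are rational, of total size $(N\Theta)^{O(1)}$. Theorem~\ref{thm:GP} gives the running time.

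\emph{Correctness.} If $\eta_\C(A,0)\le1$, then the test accepts by Theorem~\ref{thm:vec} and~\eqref{eq:Psi}. Suppose that it accepts. Then some unit vector $x$ satisfies $x^*\Psi(z)x\ge-3\delta$ on $[-1,1]$. Put $a=3\delta\Theta$. Since $G_t\preceq\Theta(1+t)^2I$, we obtain from~\eqref{eq:Psi} that
\[
(y+tx)(y+tx)^*\preceq\Big(1+\frac{3\delta}{1+t}\Big)G_t\preceq\big((1+a)^2+t^2\big)I+2t(R+aI)\quad\text{for all }t>0.
\]
By Theorem~\ref{thm:vec}, there is $\D$ with $\D x=Ax$, $\D_H\preceq R+aI$ and $\|\D\|\le1+a$. The perturbation $\D-aI$ shows that $\eta_\C(A,a)\le1+2a$. Lemma~\ref{lem:basic}(2) now gives $\eta_\C(A,0)\le1+4a+2\sqrt{3a\Theta}\le1+1/\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
The choice $\D=A$ shows that $r_\C(A)\le\eta_\C(A,0)\le1$. Hence an optimal frequency lies in $[-2,2]$. Shifting $\D$ by imaginary multiples of $I$ shows that $\omega\mapsto\eta_\C(A,i\omega)=\eta_\C(A-i\omega I,0)$ is $1$-Lipschitz.

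Apply Lemma~\ref{lem:test} with $\Theta=6/\eps$ to $(A-i\omega I)/\gamma$, for all integer multiples $\omega\in[-2,2]$ and $\gamma\in(0,2]$ of $\eps/2$. Some pair with $\gamma\le r_\C(A)+\eps$ is accepted, and every accepted pair satisfies $r_\C(A)\le\gamma(1+1/\Theta)\le\gamma+\eps$. Output the least accepted $\gamma$. For $\eta_\C(A,0)$, use only $\omega=0$.
\end{proof}

\begin{remark}{\rm
A constant-factor estimate is cheap, since~\eqref{eq:ell} satisfies $\ell(A)\le r_\C(A)\le\sqrt2\,\ell(A)$. The lower bound is Lemma~\ref{lem:basic}(1). For the upper bound, take an optimal $\omega$ and singular vector $x$ in the equivalent expression with $A_S$ in place of $J$. With $A'=A-i\omega I$, the perturbation $\D=A'-\cP_xA'\cP_x$ is admissible, and ${\|\D\|}_F^2\le\|A'x\|^2+\|A'^*x\|^2=2\ell(A)^2$. The matrices~\eqref{eq:A} have $\ell(A)=1$, because $\Phi$ in Lemma~\ref{lem:coercive} vanishes for $x\in\ran\Omega$ and $\omega=0$. It is therefore $\exists\R$-hard even to decide whether $r_\C(A)$ equals the radius computed in~\cite{BenMPS25}.
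}\end{remark}

\section{Structured backward errors of the pencil $L(z)$}\label{sec:pencil}

In~\eqref{eq:L}, we replace $J,R,B$ by $J-\D_J$, $R-\D_R$ and $B-\D_B$, where $\D_J^*=-\D_J$ and $R-\D_R\succeq0$. The blocks $E$ and $S$ are kept fixed. The perturbed pencil is
\[
L_\D(z)=L(z)+\begin{bmatrix}0&\D\\\D^*&0\end{bmatrix},\qquad\D=[\D_1~\D_2]=[\,\D_R-\D_J~~-\D_B\,],
\]
and the admissible $\D\in\C^{n,n+m}$ are exactly those with $(\D_1)_H\preceq R$. This constraint differs from the condition $\D_R\succeq0$ of~\cite{BagS22}, as it is placed on the perturbed dissipation matrix.

Let $\eta(L,\lambda,u)$ and $\eta(L,\lambda)$ be the infima of $\|\D\|$ over the admissible $\D$ with $L_\D(\lambda)u=0$ and with $\det L_\D(\lambda)=0$, respectively. Define $\eta^F(L,\lambda)$ like $\eta(L,\lambda)$, but with ${\|\D\|}_F$. With $A=R-J$, an exchange of the first two block columns gives
\begin{equation}\label{eq:det}
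|\det L_\D(\lambda)|=\det S\cdot|\det(A-\D_1-\lambda E)|\cdot|\det(A-\D_1+\bar\lambda E)|.
\end{equation}

\begin{theorem}\label{thm:spectral}
Let $L(z)$ be as in~\eqref{eq:L}.
\begin{enumerate}
\item Let $\lambda\in\C$ and $u\in\C^{2n+m}\setminus\{0\}$. Partition $u=[Z^T~X^T]^T$ and $-L(\lambda)u=[Y^T~W^T]^T$ with $Y,Z\in\C^n$. Then $\eta(L,\lambda,u)$ is finite if and only if~\eqref{eq:cons} holds, and in that case it equals $\gamma_*$ from~\eqref{eq:gamma}.
\item For every fixed rational $\lambda\in\C$, it is NP-hard to decide, given rational $L$ and $\gamma$, whether $\eta(L,\lambda)\le\gamma$. This is so even for $E=I$, $B=0$ and $S=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The equation $L_\D(\lambda)u=0$ says that $\D X=Y$ and $\D^*Z=W$. Thus (1) follows from Theorem~\ref{thm:map}.

For (2), write $\lambda=\pm a+i\omega$ with $a\ge0$. Dissipative matrices have no eigenvalues with negative real part, so~\eqref{eq:det} with $E=I$ gives $\eta(L,\lambda)=\eta_\C(A-i\omega I,a)$. Apply Lemma~\ref{lem:gadget}, with $g=q$ and $\nu=2$, to an exact satisfiability system of size $q$. In polynomial time, we obtain $A_0$ with $\|A_0\|\le2^{O(q)}$ and a rational $\beta=2^{-O(q)}$ such that $\eta_\C(A_0,0)=1$ if the system is solvable, and $\eta_\C(A_0,0)\ge1+\beta$ otherwise.

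Put $A=\mu A_0+i\omega I$, so that $\eta(L,\lambda)=\mu\,\eta_\C(A_0,a/\mu)$. By Lemma~\ref{lem:basic}(2), an integer $\mu$ of bit length linear in $q$ ensures $|\eta_\C(A_0,a/\mu)-\eta_\C(A_0,0)|<\beta/2$. The threshold $\gamma=\mu(1+\beta/2)$ then separates the two cases.
\end{proof}

In the Frobenius norm, the minimization over the eigenvector can be carried out for every $\lambda$ and every Hermitian $E$.

\begin{theorem}\label{thm:frob}
Let $L(z)$ be as in~\eqref{eq:L} and let $A=R-J$. For $M\in\C^{n,n}$, put $C_\zeta=A^*+M-\zeta I$ and
\[
d(M):=\inf_{t\ge0,\ \zeta\in\C}\ \sup_{\kappa>0}\Big\{t^2+\lambda_{\min}\Big((A-M)^*(A-M)+\kappa\,C_\zeta^*\big(R+(t+\kappa)I\big)^{-1}C_\zeta-4\kappa M_H\Big)\Big\}.
\]
Then
\begin{equation}\label{eq:frob}
\inf\{{\|\D\|}_F^2:~\D\in\C^{n,n},\ \D_H\preceq R,\ \det(A-\D-M)=0\}=d(M),
\end{equation}
and $\eta^F(L,\lambda)^2=\min\{d(\lambda E),d(-\bar\lambda E)\}$ for all $\lambda\in\C$.
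\end{theorem}
\begin{proof}
By~\eqref{eq:det}, it suffices to prove~\eqref{eq:frob}. Fix a unit vector $x$, and put $P=\cP_x$ and $a=x^*M_Hx$. For $\D$ with $\D x=(A-M)x$, let $R'=R-\D_H$ and $c=PR'x$. Then $x^*R'x=a$ and $P\D^*x=P(A^*+M)x-2c$. Thus $\D$ is freely parametrized by $c\perp x$ and $P\D P$, and
\[
{\|\D\|}_F^2=\|(A-M)x\|^2+\|P(A^*+M)x-2c\|^2+{\|P\D P\|}_F^2.
\]
Moreover, $R'\succeq0$ if and only if $a\ge0$, $PR'P\succeq0$ and $cc^*\preceq aPR'P$.

If $R'\succeq0$ and $t={\|P\D P\|}_F$, then $cc^*\preceq aP(R+tI)P$. Hence $c=P(R+tI)^{1/2}g$ for some $g$ with $\|g\|^2\le a$.

Conversely, let $c$ have this form for some $t\ge0$. If $a=0$, take $P\D P=0$. If $a>0$, then $PRP-cc^*/a\succeq-tP$ has at most one negative eigenvalue, and we take $P\D P$ to be its negative semidefinite part. In both cases, $R'\succeq0$ and ${\|P\D P\|}_F\le t$.

Since $\|Pb\|=\min_\zeta\|b-\zeta x\|$, the left-hand side of~\eqref{eq:frob} equals $\inf_{t,\zeta}(t^2+\mu(t,\zeta))$. Here $\mu(t,\zeta)$ is the infimum of
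\[
q_0(x,g)=\|(A-M)x\|^2+\|C_\zeta x-2(R+tI)^{1/2}g\|^2
\]
subject to $\|x\|=1$ and $q_1(x,g):=\|g\|^2-x^*M_Hx\le0$.

We finish with the usual S-lemma argument. Let $\nu<\mu(t,\zeta)$. By the Toeplitz--Hausdorff theorem, the image of the unit sphere of $\C^{2n}$ under $(q_1,q_0-\nu\|x\|^2)$ is compact and convex. It misses the closed negative quadrant. Hence a nonnegative combination of the two forms is positive definite, and by continuity both coefficients may be taken positive. Thus $q_0+4\kappa q_1\ge\nu\|x\|^2$ for some $\kappa>0$. Together with weak duality, this gives
\[
\mu(t,\zeta)=\sup_{\kappa>0}\ \min_{\|x\|=1}\ \min_g\ (q_0+4\kappa q_1).
\]
Finally, $\min_g\big(\|b-2(R+tI)^{1/2}g\|^2+4\kappa\|g\|^2\big)=\kappa\,b^*(R+(t+\kappa)I)^{-1}b$, which yields~\eqref{eq:frob}.
\end{proof}

\begin{remark}\label{rem:frob}{\rm
For $M=i\omega I$, the supremum is reached as $\kappa\to\infty$, and $t=0$ is optimal. The complex structured stability radius in the Frobenius norm is therefore
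\[
\min_{\omega\in\R,\ \zeta\in\C}\ \sigma_{\min}\begin{bmatrix}A-i\omega I\\A^*-\zeta I\end{bmatrix}.
\]
This special case is closely related to the distance to a common null vector in~\cite{MehMW21}. The objective is Lipschitz, and we may assume $|\omega|,|\zeta|\le\|A\|$. For $\|A\|\le1$, a grid search thus reaches accuracy $\eps$ in time polynomial in $N$ and $1/\eps$.
}\end{remark}

Table~\ref{tab} compares the two norms.

\begin{table}[h!]
\centering
\caption{Complex perturbations that keep $R$ positive semidefinite. The last row refers to absolute error $\eps$ and $\|A\|\le1$, and its lower bound assumes ETH.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
&spectral norm&Frobenius norm\\\hline
eigenvalue backward error of $L(z)$&NP-hard&four-parameter formula\\
&Theorem~\ref{thm:spectral}&Theorem~\ref{thm:frob}\\\hline
time for the stability radius&$(N/\eps)^{\Theta(\log(1/\eps))}$&$(N/\eps)^{O(1)}$\\
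&Theorem~\ref{thm:main}&Remark~\ref{rem:frob}\\\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}
\bibitem{AbrAM22} M.~Abrahamsen, A.~Adamaszek, and T.~Miltzow, \emph{The art gallery problem is $\exists\R$-complete}, J. ACM, 69 (2022), Art.~4.
\bibitem{Ame03} Y.~Ameur, \emph{The Calder\'on problem for Hilbert couples}, Ark. Mat., 41 (2003), pp.~203--231.
\bibitem{BagGS21} M.~K. Baghel, N.~Gillis, and P.~Sharma, \emph{Characterization of the dissipative mappings and their application to perturbations of dissipative-Hamiltonian systems}, Numer. Linear Algebra Appl., 28 (2021), e2402.
\bibitem{BagS22} M.~K. Baghel and P.~Sharma, \emph{Doubly structured mapping problems of the form $\Delta x=y$ and $\Delta^*z=w$}, arXiv:2208.12429, 2022.
\bibitem{BenMPS25} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma, \emph{Computation of structured stability radii for dissipative-Hamiltonian systems}, arXiv:2511.14935, 2025.
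\bibitem{BenMPS26} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma, \emph{Characterization of stability radii for robustly asymptotically stable dissipative Hamiltonian differential-algebraic systems}, arXiv:2605.13891, 2026.
\bibitem{Bye88} R.~Byers, \emph{A bisection method for measuring the distance of a stable matrix to the unstable matrices}, SIAM J. Sci. Statist. Comput., 9 (1988), pp.~875--881.
\bibitem{DavKW82} C.~Davis, W.~M. Kahan, and H.~F. Weinberger, \emph{Norm-preserving dilations and their applications to optimal error bounds}, SIAM J. Numer. Anal., 19 (1982), pp.~445--469.
\bibitem{GriP05} D.~Grigoriev and D.~V. Pasechnik, \emph{Polynomial-time computing over quadratic maps I: sampling in real algebraic sets}, Comput. Complexity, 14 (2005), pp.~20--52.
\bibitem{HaaM08} U.~Haagerup and M.~Musat, \emph{The Effros--Ruan conjecture for bilinear forms on $C^*$-algebras}, Invent. Math., 174 (2008), pp.~139--163.
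\bibitem{ImpPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane, \emph{Which problems have strongly exponential complexity?}, J. Comput. System Sci., 63 (2001), pp.~512--530.
\bibitem{KarS66} S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, New York, 1966.
\bibitem{Kar11} M.~Karow, \emph{$\mu$-values and spectral value sets for linear perturbation classes defined by a scalar product}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~845--865.
\bibitem{MacMT08} D.~S. Mackey, N.~Mackey, and F.~Tisseur, \emph{Structured mapping problems for matrices associated with scalar products. Part I: Lie and Jordan algebras}, SIAM J. Matrix Anal. Appl., 29 (2008), pp.~1389--1410.
\bibitem{Mal06} M.~M. Malamud, \emph{Operator holes and extensions of sectorial operators and dual pairs of contractions}, Math. Nachr., 279 (2006), pp.~625--655.
\bibitem{MehMS16} C.~Mehl, V.~Mehrmann, and P.~Sharma, \emph{Stability radii for linear Hamiltonian systems with dissipation under structure-preserving perturbations}, SIAM J. Matrix Anal. Appl., 37 (2016), pp.~1625--1654.
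\bibitem{MehMS18} C.~Mehl, V.~Mehrmann, and P.~Sharma, \emph{Structured eigenvalue/eigenvector backward errors of matrix pencils arising in optimal control}, Electron. J. Linear Algebra, 34 (2018), pp.~526--560.
\bibitem{MehMW21} C.~Mehl, V.~Mehrmann, and M.~Wojtylak, \emph{Distance problems for dissipative Hamiltonian systems and related matrix polynomials}, Linear Algebra Appl., 623 (2021), pp.~335--366.
\bibitem{Par78} S.~Parrott, \emph{On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem}, J. Funct. Anal., 30 (1978), pp.~311--328.
\bibitem{PatW10} M.~P\u{a}tra\c{s}cu and R.~Williams, \emph{On the possibility of faster SAT algorithms}, in Proc. 21st ACM--SIAM Symposium on Discrete Algorithms, 2010, pp.~1065--1075.
\bibitem{PisS02} G.~Pisier and D.~Shlyakhtenko, \emph{Grothendieck's theorem for operator spaces}, Invent. Math., 150 (2002), pp.~185--217.
\bibitem{PolR93} S.~Poljak and J.~Rohn, \emph{Checking robust nonsingularity is NP-hard}, Math. Control Signals Systems, 6 (1993), pp.~1--9.
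\bibitem{QiuBRDYD95} L.~Qiu, B.~Bernhardsson, A.~Rantzer, E.~J. Davison, P.~M. Young, and J.~C. Doyle, \emph{A formula for computation of the real stability radius}, Automatica, 31 (1995), pp.~879--890.
\bibitem{Sch78} T.~J. Schaefer, \emph{The complexity of satisfiability problems}, in Proc. 10th ACM Symposium on Theory of Computing, 1978, pp.~216--226.
\bibitem{TokO98} O.~Toker and H.~\"Ozbay, \emph{On the complexity of purely complex $\mu$ computation and related problems in multidimensional systems}, IEEE Trans. Automat. Control, 43 (1998), pp.~409--414.
\bibitem{Xu06} Q.~Xu, \emph{Operator-space Grothendieck inequalities for noncommutative $L_p$-spaces}, Duke Math. J., 131 (2006), pp.~525--574.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:coercive}}\label{app}

\begin{proof}
Let $R_1=(A_1)_H$ and $K=(A_1)_S$. Then $\|K\|\le1$ and $K\Omega_1=-\Omega_2$. Since $D^2+\Sigma^2=I$, we have
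\[
M_1:=R_1^2+K^*K-I=\diag(0,0,\widetilde D^2-D^2),\qquad\|M_1\|\le1,\qquad M_1\Omega_1=0.
\]
By~\eqref{eq:mom} and~\eqref{eq:diff}, $\Omega_2^*M_1\Omega_2\succeq8I_d$.

Partition $x=[x_1^T~x_2^T]^T$ as in~\eqref{eq:A}. The assumption $\Phi\le1$ gives $6\kappa\theta\|x_2\|\le\sqrt2$ and $\|(K-i\omega I)x_1+\kappa Px_2\|\le\sqrt2$. Hence $\|x_1\|\ge0.99$ and $|\omega|\|x_1\|\le\sqrt2+1+\sqrt2/6$, so that $|\omega|\le3$.

Decompose $x_1=w_1+w_2+v$ orthogonally, with $w_i\in\ran\Omega_i$ and $v=Px_1$. Put
\[
\alpha=|\omega|\|x_1\|,\qquad\beta=\|w_2\|/\theta,\qquad\nu=\|v\|,\qquad\chi=\|x_2\|.
\]
Expanding $\Phi$ and dropping the term $\kappa^2\|Px_2\|^2$, we obtain
\begin{equation}\label{eq:expand}
\begin{split}
\Phi\ge{}&x_1^*M_1x_1+\alpha^2-2|\omega||x_1^*Kx_1|-2\kappa\chi\|P(K-i\omega I)x_1\|\\
&+\|\kappa v+i\omega x_2\|^2+(36\kappa^2\theta^2-1)\chi^2.
\end{split}
\end{equation}
We estimate the terms in turn. Since $\|\Omega_2\|\le\theta$,
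\[
x_1^*M_1x_1\ge8\beta^2-2\theta\beta\nu-\nu^2.
\]
Next, $w_1^*Kw_1=w_2^*Kw_2=v^*Kw_1=0$, and the first block of $\Omega_1$ ensures that $\|Kw_1\|\le\|w_1\|/(4\theta)$. Therefore
\[
2|\omega||x_1^*Kx_1|\le\alpha\beta+12\theta\beta\nu+6\nu^2.
\]
Since $P(K-i\omega I)w_1=0$ and $|\omega|\le3$, we also have
\[
\|P(K-i\omega I)x_1\|\le4(\theta\beta+\nu),\qquad\|\kappa v+i\omega x_2\|^2\ge\tfrac12\kappa^2\nu^2-9\chi^2.
\]
Insert these bounds in~\eqref{eq:expand} and use
\[
\alpha\beta\le\tfrac12(\alpha^2+\beta^2),\qquad14\theta\beta\nu\le\beta^2+49\theta^2\nu^2,\qquad8\kappa\chi(\theta\beta+\nu)\le\beta^2+\nu^2+32\kappa^2\theta^2\chi^2.
\]
As $\kappa=11\theta$ and $\theta\ge1$, this yields
\[
\Phi\ge\tfrac12\alpha^2+5\beta^2+\big(\tfrac12\kappa^2-49\theta^2-8\big)\nu^2+(4\kappa^2\theta^2-10)\chi^2\ge\tfrac12\alpha^2+\beta^2+\nu^2+\chi^2.
\]
The assertion follows, because $\alpha^2\ge\omega^2/2$ and $\|\cP_\Omega x\|^2=\theta^2\beta^2+\nu^2+\chi^2$.
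\end{proof}

\end{document}
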